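# Fairness Verdicts with Multi-Agent Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative fairness audits have been assessed by the average error of the agents' estimates. We study the decision that ends an audit: given $m$ independent protected attributes, is every demographic parity gap at most $\tau$, or is some gap at least $\tau+\varepsilon$? We ask how much the agents must coordinate to reach this verdict cheaply. We prove that *(i)* with a shared random seed, the optimal budget is $\Theta(\varepsilon^{-2}\log(1+\min\{m,1/\tau\}))$, which stops growing with $m$ and is not improved by adaptivity, *(ii)* independently drawn queries cost an additional $\Theta(\tau^{-2}\log m)$, and *(iii)* for fixed $\tau$, the smallest coalitions that permit a budget free of $m$ have $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ queries. The same method handles intersectional gaps. It also determines, for every fixed $k$, the optimal dependence on $\varepsilon$ in estimating the distance to $k$-juntas.

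## 1 Introduction

Automated decisions about credit, employment and benefits must be fair with respect to many protected attributes at once. A regulator who checks this usually sees the model only through a limited number of queries.

De Vos et al. [1] model such an audit with $m$ agents, each estimating the demographic parity (DP) gap of one attribute. The agents may pool their responses afterwards (*a-posteriori* collaboration), or also plan their queries together (*a-priori* collaboration). Measuring success by the average variance, that work recommends that a large group of agents simply sample uniformly and pool.

A compliance decision, however, depends on the *largest* gap. Each additional agent is another chance of a false alarm, and guarding against this costs a factor $\log m$ under uniform sampling. This leads to our question: *can coordination remove the cost of multiple testing, and how many agents have to take part in it?*

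The useful form of coordination turns out to be shared randomness, which lets the agents make the same sampling errors. No allocation of the budget among strata can replace it.

**Contributions.**

1. We introduce *team sampling*, an a-priori method under which every agent keeps her usual estimator (Section 4). Its budget does not depend on $m$, and we prove a matching lower bound against adaptive auditors (Theorem 5.1).
2. We determine the optimal budget without shared randomness (Theorem 5.3), and the order of the coalition size at which the dependence on $m$ disappears (Theorem 5.4).
3. We extend the tight bound to intersections of $k$ attributes and to the distance to $k$-juntas (Theorem 5.6).

**Related Work.** Query-efficient audits are studied in [2, 3], and the Fourier view of DP is used in [4]. For disjoint groups, testing the largest gap needs a sample linear in the number of groups [5]. Our groups overlap, as in [1].

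The closest results come from property testing. For balanced attributes, DP gaps are degree-one Fourier coefficients, and the existence of *some* budget free of $m$ follows from known work. Matulef et al. [6] estimate power sums of these coefficients with correlated queries, and we reuse their estimator. De, Mossel and Neeman [7] estimate the distance to $k$-juntas with $2^k\mathrm{poly}(k/\varepsilon)$ queries. Later testers improve the dependence on $k$ [8, 9], and the lower bounds of [10, 11] apply when $\varepsilon\ge2^{-O(k^{0.99})}$. We know of no earlier bound that is tight in $\varepsilon$, even for $k=1$, and of no study of coalition size for this problem. Two neighbouring quantities are understood. The total degree-one weight can be estimated with $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ queries [12], whereas estimating the maximum influence needs $\Omega(m)$ [13].

Several of our tools are borrowed. Team sampling descends from random partitions and hashing [14, 15, 16]. Hiding a spike under a Gaussian prior is a standard device in sketching lower bounds [17, 18]. The coalition lower bound adapts the pinning argument of [19, 20] and moment matching with Chebyshev polynomials [21]. Truncated Newton identities are used for quantum spectra in [22].

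## 2 Background: Sampling and Fourier Weights

**Acceptance Rates.** We use the relative approximation theorem [23, 24]. For a family of events of VC dimension at most $d$ and $\alpha,q,\delta\in(0,1/2]$, an i.i.d. sample of size

$$C\,\frac{d\log(1/q)+\log(1/\delta)}{q\alpha^2}\tag{1}$$

satisfies $|\hat{\mathbb P}(G)-\mathbb P(G)|\le\alpha\max\{\mathbb P(G),q\}$ for all $G$ in the family, with probability at least $1-\delta$. Applying this to the events $G\times\{1\}$ and $G\times\{0,1\}$, and enlarging $C$, gives the following.

**Fact 2.1.** *Consider i.i.d. pairs $(U,Y)$ with $Y$ binary, and a family of VC dimension at most $d$ whose sets all have $\mathbb P(U\in G)\ge q$. With sample size (1), with probability at least $1-\delta$, all the rates $\mathbb P(Y=1\mid U\in G)$ are within $\alpha$ of their empirical values.*

By Cauchy–Schwarz, two functions at $L^2$ distance $\eta$ have averages within $\eta/\sqrt q$ of each other on any set of probability at least $q$. We use this without further comment.

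**Fourier Weights.** Let $X_1,\dots,X_m$ be independent bits with means $p_i$, and put $\psi_i(x)=(x_i-p_i)/\sqrt{p_i(1-p_i)}$. Every $f:\{0,1\}^m\to[0,1]$ has an orthonormal expansion $f=\sum_S\hat f(S)\prod_{i\in S}\psi_i$ with $\sum_S\hat f(S)^2\le1$. The marginal $f_S=\mathbb E[f\mid X_S]$ keeps the terms indexed by subsets of $S$. We write $\chi_i(x)=2x_i-1$.

## 3 Problem Statement: Reaching a Verdict

**Platform and Queries.** Following [1], the protected attributes $X_1,\dots,X_m$ are binary and independent. Their joint law $\mu$ is known, and $p_i\in[p,1-p]$. Constants may depend on $p$ unless it is displayed.

Each $x\in\{0,1\}^m$ is a *stratum*, and the platform is an arbitrary unknown function $f(x)=\mathbb P(Y=1\mid X=x)$. A query names a stratum $x$ and submits a fresh individual from it, so its response is an independent Bernoulli$(f(x))$ bit. All queries and responses are pooled. The budget $B$ counts all queries and may be smaller than $m$.

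**Fairness Metric.** Agent $i$ is responsible for

$$D_i=\mathbb P(Y=1\mid X_i=1)-\mathbb P(Y=1\mid X_i=0).$$

Her estimator $\hat D_i$ is the difference of the two empirical rates in the pooled sample, or $0$ if a group is empty. Since $\hat f(\{i\})=\sqrt{p_i(1-p_i)}\,D_i$ and $\mathrm{Var}f\le1/4$,

$$\sum_iD_i^2\le W:=\frac1{2p}.\tag{2}$$

**Objective of an Auditor.** Let $\Delta=\max_i|D_i|$. Throughout, $0<\varepsilon\le\tau$ and $\sigma:=\tau+\varepsilon\le1/4$. The tolerance adopted in [1] is $\tau=0.2$.

**Definition 3.1.** A protocol reaches a *$(\tau,\varepsilon)$-verdict* if it accepts every platform with $\Delta\le\tau$ and rejects every platform with $\Delta\ge\sigma$, each with probability at least $2/3$.

## 4 Multi-Agent Coordination

### 4.1 Levels of Coordination

**Definition 4.1.** A non-adaptive protocol has *coalition size $r$* if its queries are divided in advance into mutually independent blocks of at most $r$ queries. The law of each block is arbitrary, and the verdict may use all queries and responses.

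One may picture $r$ agents who share a seed and send one query each. Agreements that need no common randomness are free. Thus $r=1$ covers uniform and stratified sampling under both strategies of [1], and any other allocation fixed in advance. Neyman allocation requires knowledge of the platform, so it is not a black-box protocol. At the other end, $r=B$ allows any non-adaptive protocol.

### 4.2 Team Sampling

Let $\mathbb T=\mathbb R/\mathbb Z$. Once, before the audit, each agent $i$ receives a uniform *team* $h(i)\in[K]$ and a uniform *offset* $z_i\in\mathbb T$, all independently. For each query, draw a fresh uniform $u\in\mathbb T^K$ and query the stratum $x(u)$ given by

$$x_i(u)=1\iff u_{h(i)}+z_i\in[0,p_i).$$

Averaged over the offsets, each query has law $\mu$. Given $(h,z)$, the groups examined by one team are all arcs of one circle. Controlling every agent's sampling error therefore takes a union bound over only $K$ circles.

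The difficulty is that, given $(h,z)$, the queries can be very far from the population in distribution. The next lemma shows that each team nevertheless behaves like at most one true attribute. Put $g(u)=f(x(u))$.

**Lemma 4.2. Team sampling preserves low-order marginals.** *Let $k\ge1$ and $\eta\in(0,1]$. Set $\gamma=\eta^44^{-k}/1000$ and $K=\lceil100k^2/\gamma^2\rceil$. Let $H$ be the union of all $S$ with $|S|\le k$ and $\hat f(S)^2>\gamma$. For $T\subseteq[K]$, put $H_T=H\cap h^{-1}(T)$.*

*(a) For every $S$ with $|S|\le k$, we have $\|f_S-f_{S\cap H}\|_2\le\eta$.*

*(b) With probability at least $0.95$ over $(h,z)$, the map $h$ is injective on $H$ and, for all $T$ with $|T|\le k$,*

$$\big\|\,\mathbb E[g\mid u_T]-f_{H_T}(x(u))\,\big\|_{L^2(du)}\le\eta.$$

The proof is in Appendix A. We call the members of $H$ *leads*; the auditor need not know who they are. When $h$ is injective on $H$, the vector $x_H(u)$ has its true population law.

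## 5 The Value of Coordination

### 5.1 When All Agents Coordinate

**Theorem 5.1. With full coordination, the budget stops growing with the number of agents.** *The optimal budget for a $(\tau,\varepsilon)$-verdict is*

$$\Theta\!\left(\frac{\log(1+\min\{m,1/\tau\})}{\varepsilon^2}\right).$$

*The upper bound is non-adaptive, and the lower bound holds for adaptive protocols. For every $m$, team sampling needs only $O(\log(1/(p\tau))/(p\varepsilon^2))$ queries.*

**Proof of the upper bound.** The auditor rejects if and only if $\max_i|\hat D_i|>\tau+\varepsilon/2$. Apply Lemma 4.2 with $k=1$ and $\eta=\varepsilon\sqrt p/16$, and fix $(h,z)$ satisfying (b).

Let $\tilde D_i$ be the gap of attribute $i$ under the law of $x(u)$. For $b=h(i)$, it is the difference between the averages of $\mathbb E[g\mid u_b]$ on two complementary arcs, each of length at least $p$. Put $d_b=|D_j|$ if team $b$ has a lead $j$, and $d_b=0$ otherwise. The function $f_{H_{\{b\}}}$ takes its values in an interval of length $d_b$. The lemma therefore gives

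$$|\tilde D_i|\le d_{h(i)}+\tfrac\varepsilon8\ \ (\text{all }i),\qquad|\tilde D_j-D_j|\le\tfrac\varepsilon8\ \ (j\in H),\qquad|D_i|\le\tfrac\varepsilon8\ \ (i\notin H).$$

Call team $b$ *critical* if $d_b>\tau/2$. By (2), at most $2/(p\tau^2)$ teams are critical. Apply Fact 2.1 to the arcs of length at least $p$ on each circle, a family of VC dimension at most $3$. For critical teams use $\alpha=\varepsilon/8$ and $\delta=p\tau^2/40$. For the others use $\alpha=\tau/8$ and $\delta=1/(20K)$. With probability at least $0.9$, we get $|\hat D_i-\tilde D_i|\le\varepsilon/4$ in critical teams and $|\hat D_i-\tilde D_i|\le\tau/4$ elsewhere.

If $\Delta\le\tau$, then $|\hat D_i|\le\tau+3\varepsilon/8$ in critical teams and $|\hat D_i|\le3\tau/4+\varepsilon/8$ elsewhere, so the auditor accepts. If $|D_j|\ge\sigma$, then $j$ leads a critical team and $|\hat D_j|\ge\tau+5\varepsilon/8$, so the auditor rejects.

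Since $\log K=O(\log(1/(p\varepsilon)))$ and $\tau^{-2}\log(\tau/\varepsilon)\le\varepsilon^{-2}$, the budget is

$$O\!\left(\frac{\log(1/(p\tau))}{p\varepsilon^2}+\frac{\log(1/(p\varepsilon))}{p\tau^2}\right)=O\!\left(\frac{\log(1/(p\tau))}{p\varepsilon^2}\right).$$

For $m\le1/\tau$, uniform sampling and a union bound give $O(\varepsilon^{-2}\log(1+m))$. ∎

For the lower bound we let the auditor see a real-valued score. The following lemma is proved in Appendix B.

**Lemma 5.2.** *A strategy adaptively picks $v_1,\dots,v_B\in\{\pm1\}^n$ and observes $Z_t=\langle\theta,v_t\rangle$ plus independent $N(0,1)$ noise. Let $a>0$, $s=an^{-1/16}$ and $B\le(\log n)/(24a^2)$. Fix $w\in\mathbb R^n$ and let $I$ be uniform in $[n]$. The transcripts under $\theta\sim N(w,s^2\mathrm{Id})$ and under $\theta\sim N(w+ae_I,s^2\mathrm{Id})$ are within $n^{-1/8}$ in total variation.*

**Proof of the lower bound.** Let $n=\min\{m,\lfloor1/(2\tau)\rfloor\}$. A verdict distinguishes the platforms $(1+\tau\chi_1)/2$ and $(1+\sigma\chi_1)/2$. Each query contributes $O(\varepsilon^2)$ to their Kullback–Leibler divergence, so $B=\Omega(\varepsilon^{-2})$. We may therefore assume that $n$ exceeds a large absolute constant.

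Let $\Phi$ be the standard normal distribution function, write $\chi=(\chi_1,\dots,\chi_n)$, and define

$$f_\theta=\frac12\,\Phi(\langle\theta,\chi\rangle)+\frac12\Big(\frac12+(\tau-\varepsilon)\sum_{i\le n}\chi_i\Big).$$

The last bracket is known to the auditor and lies in $[0,1]$. The bit $\mathbf 1[Z_t>0]$ has mean $\Phi(\langle\theta,v_t\rangle)$. Hence one observation in Lemma 5.2 simulates one query to $f_\theta$.

On $[-1,1]$ we have $0.24\le\Phi'\le0.4$. So if $\|\theta\|_1\le1$, then for $i\le n$,

$$D_i=\tau-\varepsilon+\kappa_i\theta_i\quad\text{with }\kappa_i\in[0.24,0.4],$$

and the other gaps vanish.

Take $w=0$ and $a=10\varepsilon$. With probability at least $0.99$, all $n$ centred Gaussian coordinates are at most $\varepsilon$ in absolute value. In that case $\|\theta\|_1\le(n+10)\varepsilon\le1$. Without the spike, $\Delta\le\tau$. With it, $D_I\ge\tau-\varepsilon+0.24\cdot9\varepsilon\ge\sigma$.

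A verdict thus separates the two transcripts with advantage at least $0.3>n^{-1/8}$. Lemma 5.2 forces $B>(\log n)/(2400\varepsilon^2)$. ∎

**Conclusions.** Up to constants, a verdict on any number of attributes costs no more than a verdict on $1/\tau$ of them. The saving cannot extend to naming the offending attribute: $B$ response bits identify a uniformly chosen attribute with probability at most $2^B/m$.

### 5.2 When Queries Are Independent

**Theorem 5.3. Without shared randomness, no sampling method avoids the cost of multiple testing.** *With coalition size $1$, the optimal budget is*

$$\Theta\!\left(\frac{\log(1+\min\{m,1/\tau\})}{\varepsilon^2}+\frac{\log m}{\tau^2}\right),$$

*and a-posteriori collaboration with uniform sampling attains it.*

**Proof.** By (2), at most $\min\{m,2/(p\tau^2)\}$ attributes have $|D_i|>\tau/2$. With the stated budget and Fact 2.1, uniform sampling estimates these gaps within $\varepsilon/4$ and all others within $\tau/4$. The rejection rule of Theorem 5.1 is then correct.

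The first term of the lower bound comes from Theorem 5.1. For the second, let the queries have laws $Q_1,\dots,Q_B$. Let $w$ be the density of $\frac1B\sum_tQ_t$ with respect to $\mu$, and put $G=\{w\le2/p\}$, so that $\mu(G^c)\le p/2$. With $\xi_i=x_i-p_i$, compare the fair platform $f\equiv1/2$ with

$$f^{(i)}=\tfrac12+2\sigma\,\mathbf 1_G\,\xi_i .$$

Since $\psi_i^2\le1/p$, this platform has $D_i=2\sigma(1-\mathbb E[\mathbf 1_{G^c}\psi_i^2])\ge\sigma$.

Let $L_i$ be the likelihood ratio of the transcript under $f^{(i)}$ to that under the fair platform. Put $\lambda=16\sigma^2B$ and $c_{ij}=\mathbb E_\mu[w\mathbf 1_G\xi_i\xi_j]\in[-1,1]$. Under the fair platform, independence of the queries gives

$$\mathbb E[L_iL_j]=\prod_t\big(1+16\sigma^2\,\mathbb E_{Q_t}[\mathbf 1_G\xi_i\xi_j]\big)\le e^{\lambda c_{ij}}\le1+|c_{ij}|(e^\lambda-1).$$

The functions $\xi_i\xi_j$ with $i<j$ are orthogonal and have squared norm at most $1/16$. Also $\mathbb E_\mu[w^2\mathbf 1_G]\le2/p$. Bessel's inequality gives $\sum_{i\ne j}c_{ij}^2\le1/(4p)$, and so $m^{-2}\sum_{i,j}|c_{ij}|\le2/(m\sqrt p)$.

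The $\chi^2$ divergence of the uniform mixture over $i$ is thus at most $2(e^\lambda-1)/(m\sqrt p)$. A verdict needs total variation at least $1/3$, hence divergence at least $4/9$. Therefore $B\ge\log(1+m\sqrt p/5)/(16\sigma^2)$, and $\sigma\le2\tau$. ∎

**Conclusions.** Among protocols with independent queries, the strategy recommended in [1] is optimal for verdicts up to constants. A shared seed beats it by a factor that tends to infinity with $m$.

### 5.3 When Small Coalitions Suffice

Let $r^*(\tau,\varepsilon)$ be the least coalition size for which a verdict can be reached with a budget independent of $m$.

**Theorem 5.4. Small coalitions suffice, but their size must grow with the precision.** *For fixed $\tau<1/4$ and $p$, as $\varepsilon\to0$,*

$$r^*(\tau,\varepsilon)=\Theta\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right).$$

*Coalitions of this order achieve a budget $\varepsilon^{-O(1)}$ for all $m$. Conversely, if $(8r)^r<\tau/(2\varepsilon)$, every protocol with coalition size $r$ needs $B\ge\sqrt{\log_2m/(102(r+1))}$.*

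The reason is that coalitions of size $r$ can measure power sums of the gaps up to order $r$. On additive platforms with many attributes they can measure nothing more, as the next lemma shows. It is proved in Appendix C.

**Lemma 5.5.** *Let $\theta,\theta'\in\mathbb R^N$ have $\ell_1$ norm at most $1$ and equal power sums of orders $1,\dots,r$. Suppose $\|\theta\|_\infty\le\tau$ and $\|\theta'\|_\infty\ge\sigma$. Then a $(\tau,\varepsilon)$-verdict with coalition size $r$ needs $B\ge\sqrt{\log_2m/(102N)}$.*

**Proof of the lower bound.** Let $\mathcal T_r$ be the Chebyshev polynomial of degree $r$. Put $\alpha=\tau/(2r)$ and $P(y)=(y-\tau)\mathcal T_r(y/\alpha)$. Let $\theta$ list the $r+1$ roots of $P$, so that $\|\theta\|_\infty=\tau$. We have

$$0<P(\sigma)\le\varepsilon(2\sigma/\alpha)^r\le\varepsilon(8r)^r<\tau/2.$$

At the $r+1$ points $\alpha\cos(j\pi/r)$, the values of $P$ alternate in sign and have absolute value at least $\tau/2$. Hence $P-P(\sigma)$ has $r$ roots in $(-\alpha,\alpha)$, besides the root $\sigma$. Let $\theta'$ list these $r+1$ roots.

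The two polynomials differ only in their constant term. By Newton's identities, $\theta$ and $\theta'$ have equal power sums up to order $r$. Both have $\ell_1$ norm at most $\sigma+\tau/2<1$, so Lemma 5.5 applies. ∎

**Proof of the upper bound.** *Step 1: a polynomial that decides the verdict.* Put $\Lambda=W/\tau^2$ and $\beta=\varepsilon^\Lambda$, and consider

$$Q(y)=\prod_i(1-D_i^2y)=\sum_j(-y)^je_j,\qquad 0\le y\le\sigma^{-2}.$$

If $\Delta\ge\sigma$, then $Q$ has a zero in this interval. If $\Delta\le\tau$, Bernoulli's inequality gives

$$1-D_i^2y\ge(1-\tau^2/\sigma^2)^{D_i^2/\tau^2}\ge\varepsilon^{D_i^2/\tau^2},$$

so $Q\ge\beta$ on the whole interval by (2). It suffices to approximate $Q$ uniformly within $\beta/4$, and to accept when the approximation stays above $\beta/2$.

*Step 2: few power sums are needed.* By (2), $e_j\le W^j/j!$. Truncating $Q$ at degree $d$ therefore costs at most $\sum_{j>d}\Lambda^j/j!$. This is at most $\beta/8$ for some $d=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

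Let $\pi_j=\sum_iD_i^{2j}\in[0,W]$. As formal series, $Q(y)=\exp(-\sum_j\pi_jy^j/j)$. Thus $e_j$ is a polynomial of degree at most $j$ in $\pi_1,\dots,\pi_j$. The absolute values of its coefficients sum to $1$, because $\exp(\sum_jy^j/j)=1/(1-y)$.

Estimates of the $\pi_j$ within $\delta$, clipped to $[0,W]$, then determine $e_j$ within $jW^j\delta$. They determine the truncation of $Q$ within $d^2\Lambda^d\delta$. We take $\delta=\beta/(8d^2\Lambda^d)=\varepsilon^{O(1)}$.

*Step 3: estimating the power sums, following [6].* Let $\phi_i=(x_i-p_i)/(p_i(1-p_i))$, so that $D_i=\mathbb E[f\phi_i]$ and $|\phi_i|\le1/p$. Fix an even $\ell\le2d$ and $0\le\rho\le p^\ell$. A coalition draws $x^1,\dots,x^\ell$ with density $\prod_i\big(1+\rho\prod_t\phi_i(x^t)\big)$ with respect to $\mu^{\otimes\ell}$. The product of its responses has mean

$$M(\rho)=\sum_S\rho^{|S|}\Big(\mathbb E\Big[f\prod_{i\in S}\phi_i\Big]\Big)^\ell .$$

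The inner expectation is at most $p^{-|S|}|\hat f(S)|$ in absolute value. So the terms with $|S|\ge2$ total at most $\rho^2p^{-2\ell}$. For $\rho=\delta p^{2\ell}/2$, the quotient $(M(\rho)-M(0))/\rho$ is within $\delta/2$ of $\pi_{\ell/2}$.

By Hoeffding's inequality, $O(\log(2d)/(\rho\delta)^2)$ independent coalitions estimate $M(\rho)$ and $M(0)$ within $\rho\delta/4$, except with probability $1/(3d)$. Doing this for all $d$ values of $\ell$ uses coalition size $2d$ and $\varepsilon^{-O(1)}$ queries. ∎

**Conclusions.** No fixed coalition size works at every precision, but the required size grows very slowly.

It matters that the threshold is fixed. For even $N\ge4$ and $\alpha=1/(4N)$, take the roots, with multiplicity, of $\mathcal T_N(y/\alpha)+1$ and of $\mathcal T_N(y/\alpha)-1$. They share $N-1$ power sums, and their largest absolute values differ by $\alpha(1-\cos(\pi/N))\ge1/(2N^3)$. By Lemma 5.5, *estimating* $\Delta$ within $\varepsilon$ on a budget free of $m$ needs coalitions of size $\Omega(\varepsilon^{-1/3})$.

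### 5.4 Beyond Single Attributes

The largest gap among the intersectional groups formed by any $k$ attributes is

$$\Delta_k=\max_{|S|\le k}\,(\max f_S-\min f_S),$$

so that $\Delta_1=\Delta$. The smallest error with which $k$ attributes predict the platform's decision is

$$\mathrm{dist}_k=\tfrac12-\max_{|S|\le k}\mathbb E\,|f_S-\tfrac12|.$$

For Boolean $f$, this is the distance to $k$-juntas, and our queries are ordinary membership queries.

**Theorem 5.6. Team sampling is optimal in $\varepsilon$ at every fixed order.** *Consider estimation within $\varepsilon$ with probability at least $2/3$.*

*(a) For fixed $k$ and $p$, team sampling estimates $\Delta_k$ with $O(\varepsilon^{-2}\log(1/\varepsilon))$ queries. For small $\varepsilon$ and $m\ge1/\varepsilon$, every adaptive protocol needs this order.*

*(b) For all $k$ and all marginals, team sampling estimates $\mathrm{dist}_k$ with $O((2^k+k\log(1/\varepsilon))/\varepsilon^2)$ queries. For $\varepsilon\le ck^{-16}$ and $m\ge1/\varepsilon$, every adaptive protocol needs $\Omega(k\log(1/\varepsilon)/\varepsilon^2)$ queries, even for Boolean $f$ and uniform $\mu$. All constants in (b), including $c>0$, are absolute.*

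The proof is in Appendix D. For $\varepsilon$ small in terms of $k$, part (b) gives the query complexity $\Theta(k\varepsilon^{-2}\log(1/\varepsilon))$. For large $k$ and constant $\varepsilon$, the testers of [8, 9] remain better.

## 6 Conclusions and Future Work

When an audit must end in a verdict, coordination removes a cost that no allocation of independent queries can avoid. We determined the optimal budget with and without it, and the order of the coalition size at which the benefit appears.

The results are theoretical. Our value of $K$ is very large, and we claim no gain for audits of a handful of attributes. Like [1], we rely on independent attributes.

We have not determined the optimal dependence on $p$, the case $\tau<\varepsilon$, or the exact coalition size needed to estimate $\Delta$. We also do not know whether $\sqrt{\log m}$ in Theorem 5.4 can be raised to $\log m$.

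## References

[1] M. de Vos, A. Dhasade, J. Garcia Bourrée, A.-M. Kermarrec, E. Le Merrer, B. Rottembourg, G. Tredan. Fairness auditing with multi-agent collaboration. arXiv:2402.08522.

[2] T. Yan, C. Zhang. Active fairness auditing. ICML 2022.

[3] A. Ajarra, D. Basu. Efficient active auditing of multi-group fairness with bias probes. arXiv:2609.40034.

[4] A. Ajarra, B. Ghosh, D. Basu. Active Fourier auditor for estimating distributional properties of ML models. AAAI 2025.

[5] L. Monteiro Paes, A. T. Suresh, A. Beutel, F. P. Calmon, A. Beirami. Multi-group fairness evaluation via conditional value-at-risk testing. arXiv:2312.03867.

[6] K. Matulef, R. O'Donnell, R. Rubinfeld, R. Servedio. Testing halfspaces. SIAM J. Comput., 2010.

[7] A. De, E. Mossel, J. Neeman. Junta correlation is testable. FOCS 2019.

[8] S. Nadimpalli, S. Patel. Optimal non-adaptive tolerant junta testing via local estimators. arXiv:2404.13502.

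[9] X. Chen, S. Patel, R. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. STOC 2026.

[10] X. Chen, S. Patel. New lower bounds for adaptive tolerant junta testing. FOCS 2023.

[11] A. Tal, W. Yuan. Quantum advantage in tolerant junta testing. arXiv:2606.23194.

[12] A. Bogdanov, L. Taschin. Estimating Euclidean distance to linearity. ITCS 2025.

[13] Y. Bao, A. De, S. Kannan. Testing and estimating the maximum influence of Boolean functions. arXiv:2612.48966.

[14] E. Fischer, G. Kindler, D. Ron, S. Safra, A. Samorodnitsky. Testing juntas. J. Comput. Syst. Sci., 2004.

[15] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[16] P. Gopalan, R. O'Donnell, R. Servedio, A. Shpilka, K. Wimmer. Testing Fourier dimensionality and sparsity. SIAM J. Comput., 2011.

[17] E. Price, D. Woodruff. Lower bounds for adaptive sparse recovery. SODA 2013.

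[18] A. Andoni, H. Nguyen, Y. Polyanskiy, Y. Wu. Tight lower bound for linear sketches of moments. arXiv:1306.6295.

[19] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[20] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[21] W. Kong, G. Valiant. Spectrum estimation from samples. Ann. Statist., 2017.

[22] M. Shin, J. Lee, S. Lee, K. Jeong. Resource-efficient algorithm for estimating the trace of quantum state powers. Quantum, 2025.

[23] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. J. Comput. Syst. Sci., 2001.

[24] S. Har-Peled, M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. Discrete Comput. Geom., 2011.

## A Proof of Lemma 4.2

Call a set $S$ *light* if $|S|\le k$ and $S\not\subseteq H$. A light set has $\hat f(S)^2\le\gamma$. The expansion of $f_S-f_{S\cap H}$ has at most $2^k$ terms, all light, and $2^k\gamma\le\eta^2$. This proves (a).

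For (b), define $F$ on $\mathbb T^m$ by $F(v)=f\big((\mathbf 1[v_i\in[0,p_i)])_i\big)$, and write $e(t)=e^{2\pi\mathrm it}$. The Fourier coefficients of $F$ satisfy $\sum_{\operatorname{supp}\nu=S}|\hat F(\nu)|^2=\hat f(S)^2$. For fixed $h$, as an $L^2$ function of $(z,u)$,

$$g(u)=\sum_{\nu\in\mathbb Z^m}\hat F(\nu)\,e(\nu\cdot z)\,e(\nu^h\cdot u),\qquad\nu^h_b=\sum_{i:\,h(i)=b}\nu_i .$$

Taking $\mathbb E[\,\cdot\mid u_T]$ at fixed $z$ keeps the terms with $\operatorname{supp}\nu^h\subseteq T$.

Call $\nu$ *clean* if $|\operatorname{supp}\nu|\le k$ and $h$ is injective on $\operatorname{supp}\nu$. The terms with $|\operatorname{supp}\nu^h|\le k$ fall into three classes.

**Clean terms supported in $H$.** Since $|H|\le k/\gamma$, the map $h$ is injective on $H$ except with probability $k^2/(2\gamma^2K)\le0.005$. When it is, the terms of this class kept by $T$ are exactly those supported in $H_T$. They sum to $f_{H_T}(x(u))$.

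**Terms that are not clean.** We claim that each $\nu$ belongs to this class with probability at most $8k^2/K$.

If $|\operatorname{supp}\nu|\le k$, a collision is needed, which has probability at most $k^2/K$. Otherwise, choose $k+1$ indices in the support and condition on the teams of all other indices. Those other indices contribute to $\nu^h$ a vector with some number $J$ of nonzero entries.

- If $J\ge2k+2$, then $\nu^h$ keeps at least $k+1$ nonzero entries.
- If $J\le2k+1$, then except with probability $(k+1)(3k+1)/K\le8k^2/K$, the chosen indices land in distinct teams outside those $J$. Again $|\operatorname{supp}\nu^h|>k$.

This proves the claim. By orthogonality in $z$, the sum of this class has expected squared $L^2(du)$ norm at most $8k^2/K$. Its norm exceeds $\eta/2$ with probability at most $32k^2/(K\eta^2)<0.001$. Conditional expectations do not increase the norm, so this covers all $T$ at once.

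**Clean terms with light support.** For $\xi\in\mathbb Z^K$, let $c_\xi(z)$ be the sum of $\hat F(\nu)e(\nu\cdot z)$ over the terms of this class with $\nu^h=\xi$. Such a $\nu$ selects one agent $i$ from each team $b\in\operatorname{supp}\xi$, and has $\nu_i=\xi_b$. So $c_\xi$ is a form in the independent uniform phases $\omega_i=e(\xi_{h(i)}z_i)$, and it is linear in the phases of each of at most $k$ teams.

Expanding shows that $\mathbb E|\sum_ia_i\omega_i|^4\le2(\sum_i|a_i|^2)^2$. Applying this one team at a time, with Minkowski's inequality, gives

$$\mathbb E_z|c_\xi|^4\le2^k(\mathbb E_z|c_\xi|^2)^2.$$

Put $E_U=\sum_{\operatorname{supp}\xi=U}|c_\xi|^2$. By Minkowski's inequality again,

$$\mathbb E_zE_U^2\le2^k\Big(\sum_{S\text{ light},\ h(S)=U}\hat f(S)^2\Big)^2 .$$

Two distinct light sets have the same image with probability at most $k/K$, since an element belonging to only one of them must land in the image of the other. Summing over $U$ and averaging over $h$,

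$$\mathbb E\sum_UE_U^2\le2^k(\gamma+k/K)\le2^{k+1}\gamma .$$

For any $T$ with $|T|\le k$, the fourth power of the norm of the kept part is $(\sum_{U\subseteq T}E_U)^2\le2^k\sum_UE_U^2$. By Markov's inequality, all these norms are at most $\eta/2$ except with probability $32\cdot4^k\gamma/\eta^4=0.032$.

The three failure probabilities total less than $0.05$, and the triangle inequality gives (b). ∎

## B Proof of Lemma 5.2

Subtracting $\langle w,v_t\rangle$ from each observation reduces to $w=0$. Conditioning on the coins reduces to a deterministic strategy. The matrix $V$ with rows $v_t$ is then a function of the transcript $Z$.

Given $\theta$, the density of $Z$ is $(2\pi)^{-B/2}\exp(-\|Z-V\theta\|^2/2)$. Integrate over $\theta\sim N(y,s^2\mathrm{Id})$ *at a fixed $Z$*, where $V$ is a fixed matrix. The result is the $N(Vy,\Sigma)$ density evaluated at $Z$, with $\Sigma=\mathrm{Id}+s^2VV^\top$. The likelihood ratio of prior mean $y$ to prior mean $0$ is therefore

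$$L_y=\exp\big(y^\top V^\top\Sigma^{-1}Z-\tfrac12y^\top Ay\big),\qquad A=V^\top\Sigma^{-1}V .$$

All expectations below are under prior mean $0$. We have $\mathbb EL_y=1$ and $L_yL_{y'}=L_{y+y'}\exp(y^\top Ay')$.

For every transcript, $0\preceq A\preceq V^\top V$ and $A\preceq s^{-2}\mathrm{Id}$. Hence

$$|A_{ij}|\le B\qquad\text{and}\qquad\sum_{i,j}A_{ij}^2\le ns^{-4}.$$

Put $\lambda=a^2B$ and $y_{ij}=a(e_i+e_j)$. Then $\mathbb EL_{y_{ij}}^2\le e^{4\lambda}\,\mathbb EL_{2y_{ij}}=e^{4\lambda}$. Also $|e^{a^2A_{ij}}-1|\le e^\lambda a^2|A_{ij}|$. By Cauchy–Schwarz, the $\chi^2$ divergence between the two transcripts is

$$\frac1{n^2}\sum_{i,j}\mathbb E\big[L_{y_{ij}}(e^{a^2A_{ij}}-1)\big]\le e^{3\lambda}a^2\Big(\frac1{n^2}\,\mathbb E\sum_{i,j}A_{ij}^2\Big)^{1/2}\le\frac{e^{3\lambda}a^2}{s^2\sqrt n}\le n^{-1/4}.$$

Total variation is at most the square root of this divergence. ∎

## C Proof of Lemma 5.5

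Write the queries as a $B\times m$ matrix $x$ with independent row blocks $x^1,x^2,\dots$. We will plant $\theta$ or $\theta'$ on attributes whose columns look independent across blocks.

**Choosing the attributes.** Let $J$ be uniform in $[m]$ and independent of $x$. Let $C$ be column $J$ of $x$, and let $C_c$ be its part in block $c$. Take further independent copies of the whole matrix $x$. Let $\Gamma_t$ consist of the first $t$ copies together with the values of their $J$-th columns.

Writing $\mathrm{Ent}$ for Shannon entropy, define

$$\Psi(t)=\sum_c\mathrm{Ent}(C_c\mid x^c,\Gamma_t)\in[0,B\log2].$$

Some $t<100NB$ satisfies $\Psi(t)-\Psi(t+1)\le(\log2)/(100N)$. Fix such a $t$.

Independence of the blocks gives $\mathrm{Ent}(C_c\mid x,\Gamma_t)=\mathrm{Ent}(C_c\mid x^c,\Gamma_t)$. It also gives

$$\mathrm{Ent}(C_c\mid C_{<c},x,\Gamma_t)=\mathrm{Ent}(C_c\mid x^c,\Gamma_t,x^{<c},C_{<c})\ge\mathrm{Ent}(C_c\mid x^c,\Gamma_{t+1}).$$

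To see the inequality, replace $(x^{<c},C_{<c})$ by the corresponding part of copy $t+1$. This does not change the joint law with $(J,x^c,\Gamma_t)$, and conditioning on the rest of that copy can only reduce entropy.

By the chain rule,

$$\sum_c\mathrm{Ent}(C_c\mid x,\Gamma_t)-\mathrm{Ent}(C\mid x,\Gamma_t)\le\frac{\log2}{100N}.\tag{3}$$

The left side is the expected Kullback–Leibler divergence between the law of $C$ given $(x,\Gamma_t)$ and the product of its block marginals.

**The platforms.** Draw $\Gamma_t$, and then draw $I_1,\dots,I_N$ independently from the law of $J$ given $\Gamma_t$. The platform is

$$f=\tfrac12+\tfrac12\sum_j\theta_j\chi_{I_j},$$

or the same with $\theta'$. It is independent of the actual queries $x$. When the $I_j$ are distinct, the gap of attribute $I_j$ is $\theta_j$ (or $\theta'_j$), and all other gaps vanish.

**Indistinguishability.** Given $(x,\Gamma_t)$, the responses are generated from $N$ independent copies of $C$. Consider an ideal experiment that draws each copy from the product of the block marginals instead. By (3) and Pinsker's inequality, this changes the joint law of queries and responses by at most $\sqrt{(\log2)/200}<0.06$ in total variation.

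In the ideal experiment, given $(x,\Gamma_t)$, different blocks have independent responses. Within a block, the probability of each response pattern is a polynomial in $\theta$ of degree at most $r$. It is symmetric, because the $N$ columns are i.i.d. It therefore depends only on the first $r$ power sums.

The two ideal experiments thus coincide. The true acceptance probabilities under $\theta$ and $\theta'$ differ by less than $0.12$.

**Counting.** Let $q$ be the probability that two of the $I_j$ coincide. Correctness makes the acceptance probabilities differ by at least $1/3-4q/3$, so $q>0.16$.

The $t$ copies split $[m]$ into at most $2^{Bt}$ cells of identical columns. A cell is selected with probability proportional to its size, and the $I_j$ are uniform in it. Hence $\mathbb P(I_1=I_2)\le2^{Bt}/m$ and $q\le N^22^{Bt}/(2m)$. It follows that

$$m\le4N^2\,2^{100NB^2}\le2^{102NB^2}.\qquad∎$$

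## D Proof of Theorem 5.6

In both upper bounds we fix $(h,z)$ satisfying Lemma 4.2(b). The *design law* is the law of $x(u)$.

### D.1 Intersectional gaps

**Upper bound.** Take $\eta=\varepsilon p^{k/2}/8$. For each $S$ with $|S|\le k$ on which $h$ is injective, compute the difference between the largest and smallest empirical rates of the groups $\{x_S=y\}$. Output the largest such difference.

Put $T=h(S)$. Each group is a product of arcs in $u_T$ of measure at least $p^k$. Its design rate is within $\varepsilon/8$ of an average of $f_{H_T}$. So the design gap of $S$ is at most $\Delta_k+\varepsilon/4$.

Conversely, let $S$ attain $\Delta_k$, and put $S'=S\cap H$. Lemma 4.2(a) gives $\|f_S-f_{S'}\|_\infty\le\varepsilon/8$. Since $H_{h(S')}=S'$, the design gap of $S'$ is at least $\Delta_k-\varepsilon/2$.

Products of at most $k$ arcs have VC dimension bounded in terms of $k$. Apply Fact 2.1 with $\alpha=\varepsilon/4$, and take a union bound over the at most $(K+1)^k$ sets $T$. With $O(\varepsilon^{-2}\log(1/\varepsilon))$ queries, all design gaps are estimated within $\varepsilon/2$ with probability at least $0.9$.

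**Lower bound.** Use $f=\Phi(\langle\theta,\chi\rangle)$ and Lemma 5.2 with $n=\lfloor\varepsilon^{-1/2}\rfloor$, $w=0$ and $a=10\varepsilon$. For small $\varepsilon$, with probability at least $0.99$ all centred Gaussian coordinates are at most $\varepsilon/k$ in absolute value, and then $\|\theta\|_1\le1$.

Without the spike, $\Delta_k\le0.8\varepsilon$. With it, $\Delta_k\ge2\cdot0.24\cdot9\varepsilon>4\varepsilon$. An estimate within $\varepsilon$ separates these cases, so $B>(\log n)/(24a^2)$.

### D.2 Distance to juntas

**Upper bound.** Take $\eta=\varepsilon/4$, and output the least empirical error of a $k$-junta.

A $k$-junta evaluated at $x(u)$ depends only on some $u_T$ with $|T|\le k$. Its design error is therefore at least

$$\tfrac12-\mathbb E\big|\mathbb E[g\mid u_T]-\tfrac12\big|\ge\mathrm{dist}_k-\eta .$$

Conversely, for an optimal $S$, the junta $\mathbf 1[f_{S\cap H}\ge1/2]$ has true error at most $\mathrm{dist}_k+\eta$ by Lemma 4.2(a). Its design error is at most $\mathrm{dist}_k+2\eta$ by Lemma 4.2(b).

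Arcs induce at most $2B^2$ labelings of $B$ points on a circle. So $k$-juntas induce at most $\Pi=(2KB^2)^k2^{2^k}$ labelings of the sample. By the Vapnik–Chervonenkis inequality, the largest difference between empirical and design errors has expectation $O(\sqrt{(\log\Pi)/B})$.

We have $\log K=O(k+\log(1/\varepsilon))$ and $k^2=O(2^k)$. The stated budget thus makes this difference at most $\varepsilon/2$ with probability at least $0.9$.

**Lower bound.** Take $f=\Phi(\langle\theta,\chi\rangle)$, $n=\lfloor\varepsilon^{-1/2}\rfloor$, $a=40\varepsilon/\sqrt k$ and $s=an^{-1/16}$. Compare $\theta\sim N(0,s^2\mathrm{Id})$ with the same vector plus $k$ spikes of height $a$ at independent uniform positions.

Suppose $B\le(\log n)/(24a^2)$. Add the spikes one at a time, letting $w$ in Lemma 5.2 be the sum of the earlier ones. The two transcripts are then within $kn^{-1/8}\le0.1$ in total variation, provided $c$ is small.

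With probability at least $0.99$, the positions are distinct and all centred Gaussian coordinates are at most $a/10$ in absolute value. In that case $\|\theta\|_1\le1$. Under uniform $\mu$, the function $f_S-1/2$ is then an odd function of $\langle\theta_S,\chi_S\rangle$ with slope in $[0.24,0.4]$ on the relevant range. Khintchine's inequality gives

$$0.24\,\|\theta_S\|_2/\sqrt2\le\mathbb E|f_S-\tfrac12|\le0.4\,\|\theta_S\|_2 .$$

Hence $1/2-\mathrm{dist}_k$ is at most $1.6\varepsilon$ without spikes, and at least $6\varepsilon$ with them.

Finally, make $f$ Boolean by replacing each of its $2^m$ values with an independent Bernoulli$(f(x))$ bit. A protocol for Boolean functions need not repeat a query, so it sees the same transcript law as before. By Hoeffding's inequality and a union bound over juntas, $\mathrm{dist}_k$ moves by more than $\varepsilon$ with probability at most $2m^k2^{2^k}\exp(-2^{m+1}\varepsilon^2)$. This is below $0.01$, because $m\ge1/\varepsilon\ge k^{16}/c$.

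The two cases remain more than $2\varepsilon$ apart. An estimate within $\varepsilon$ would separate them with advantage greater than $0.1$, a contradiction. Therefore $B>(\log n)/(24a^2)=\Omega(k\log(1/\varepsilon)/\varepsilon^2)$. ∎
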